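# Sums of Squares for Conjunctive Queries with Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

Abo Khamis, Ngo, Olteanu and Suciu proved that a conjunctive query whose negated relations have bounded degree can be answered within the fractional hypertree width and submodular width bounds of its positive part. We give a short deterministic proof of their theorem, with the same data complexity on the word RAM, for arbitrary arities and free variables.

We replace the negated atoms by a product of squared distances. This weight is positive exactly on the permitted assignments, and it is a sum of constantly many products of one-variable integer functions. Variable elimination adds up the weights, and bisection lists the answers. No colorings, hash families or codes are needed. The proof uses the degree bound on only one column of each negated relation, and for a fixed query its running time is polynomial in that bound.

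## 1 Introduction

The queries studied here have the shape

$$
Q(\mathbf X_F)\leftarrow \mathsf{body}\wedge\bigwedge_{S\in\overline{\mathcal E}}\neg R_S(\mathbf X_S),
\qquad
\mathsf{body}=\bigwedge_{K\in\mathcal E}R_K(\mathbf X_K). \tag{1}
$$

The variables are $X_1,\dots,X_n$, the set $F\subseteq[n]$ indexes the free ones, and $\mathcal E,\overline{\mathcal E}$ are multisets of nonempty subsets of $[n]$. As usual, every variable occurs in $\mathsf{body}$.

For instance, let $\mathsf{body}$ describe a walk in a graph. Negated equalities turn the walk into a path, and negated edge atoms then make the path induced. The walk query is acyclic, whereas the added atoms connect all remaining pairs of variables. Abo Khamis, Ngo, Olteanu and Suciu [1] showed that such atoms do not affect the exponent of the running time, as long as their relations have bounded degree.

### 1.1 Main Contribution

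We give a new proof of their main theorem [1, Theorem 1.1], in the following slightly stronger form.

**Theorem 1.1.** *Let $Q$ have the form (1). Suppose that each negated relation $R_S$ has a column in which no value occurs more than $d_S\ge1$ times. On a database of size $N$, a deterministic word RAM can answer $Q$*

*(a) in time $O\big(f\cdot\log N\cdot(N^{\mathsf{fhtw}_F(\mathsf{body})}+|\mathsf{output}|)\big)$, by a reduction to InsideOut;*

*(b) in time $O\big(f\cdot(\mathsf{poly}(\log N)\cdot N^{\mathsf{subw}_F(\mathsf{body})}+\log N\cdot|\mathsf{output}|)\big)$, by a reduction to PANDA.*

*The factor $f$ depends only on $Q$ and the numbers $d_S$. For fixed $Q$, it is polynomial in $\max_S d_S$.*

In [1] every column is bounded and the $d_S$ are constants, so that $f=f(Q)$. The bound obtained there is exponential in the degrees.

The original proof splits each negated relation into matchings and rewrites these into not-all-equal predicates on fresh variables. It shows that the widths do not grow, and decomposes the predicates by a generalization of color-coding. The colorings are found probabilistically and derandomized through small sample spaces, greedy set cover and code concatenation. Finally, a semiring of bit vectors removes a logarithmic factor.

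Two elementary lemmas replace these steps.

1. The negated atoms describe the support of an explicit nonnegative function $P$ whose tensor rank over the integers is bounded independently of $N$ (Lemma 4.1).
2. On an acyclic join with a free-connex decomposition, the answers of positive weight can be listed by prefix sums and bisection (Lemma 5.1).

The saving comes from allowing subtraction. A Boolean decomposition of $X\ne Y$ over $[N]$ needs at least $\log_2N$ terms, because $r$ terms yield at most $2^r$ distinct rows. Over the integers, $x^2-2xy+y^2$ has three terms and the same support. It is also nonnegative, so different assignments cannot cancel. Brand, Dell and Husfeldt [7] used squares in this way to detect paths; see Section 6.

The proof cites only bounds and algorithms for *positive* queries (Theorem 2.3). It uses no lemma of [1].

## 2 Preliminaries

We write $\mathbf x_B$ for the restriction of an assignment $\mathbf x$ to the indices in $B$, and $\pi_B$ for the corresponding projection. Let $N\ge2$ bound the number of entries in the database. After one sort we may assume that all values lie in $[N]=\{1,\dots,N\}$. In particular, $0$ is not a value. Let $J\subseteq[N]^n$ be the set of assignments that satisfy $\mathsf{body}$.

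As in [1], a word has $\Theta(\log N)$ bits and word operations take unit time. We include multiplication, which can also be simulated with a lookup table of size $O(N)$.

### 2.1 Bounded-degree relations

**Definition 2.1.** A relation $R(\mathbf X_S)$ is *$d$-bounded* if, for some $a\in S$, every value occurs in column $a$ of at most $d$ tuples.

In [1], a relation has degree at most $d$ if it is a disjoint union of $d$ matchings, a matching being a relation with no repeated value in any column. Such a relation is $d$-bounded, with any choice of $a$.

To track the factor $f$, put $q=|Q|+\sum_{S\in\overline{\mathcal E}}d_S$, where $|Q|$ is the length of the query.

### 2.2 Width parameters and algorithms for the positive part

It is convenient to write a tree decomposition as a list of bags.

**Definition 2.2.** An *$F$-connex decomposition* is a sequence of bags $B_0=\emptyset,B_1,\dots,B_m\subseteq[n]$ with the following properties, where $V_k=B_0\cup\dots\cup B_k$.

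1. Every $K\in\mathcal E$ lies in some bag. In particular, $V_m=[n]$.
2. For every $k\ge1$ there is a *parent* $p(k)<k$ with $B_k\cap V_{k-1}\subseteq B_{p(k)}$.
3. $V_s=F$ for some $s$.

This is the usual notion: attach an empty root to the subtree whose bags make up $F$, and list that subtree first, always putting parents before children. A bag $B_k$ with $k\ge1$ that introduces no variable lies inside its parent and can be dropped. We therefore assume $m\le n$, which leaves finitely many decompositions.

Let $\rho^*(B)$ be the fractional edge cover number of $B$ with respect to $\mathcal E$. Let $\Gamma$ be the set of monotone submodular functions $h:2^{[n]}\to\mathbb R_+$ with $h(\emptyset)=0$ and $h(K)\le1$ for all $K\in\mathcal E$. With $D$ ranging over the $F$-connex decompositions, the widths of $\mathsf{body}$ are

$$
\mathsf{fhtw}_F=\min_D\max_{B\in D}\rho^*(B),
\qquad
\mathsf{subw}_F=\max_{h\in\Gamma}\min_D\max_{B\in D}h(B).
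$$

Both are at least $1$; for the second, take $h(B)=\min(1,|B|)$. In the rest of this section, hidden constants depend only on $\mathsf{body}$ and $F$.

**Theorem 2.3 (known).**

*(a) [2, 5, 15] A full join with fractional edge cover number $\rho$, over relations of at most $N$ tuples, has at most $N^\rho$ answers. InsideOut computes them, by a worst-case optimal join, in time $O(N^\rho\log N)$.*

*(b) [3, Theorem 1.7] Let $\mathcal B$ be a nonempty family of nonempty subsets of $[n]$, and let $e=\max_{h\in\Gamma}\min_{B\in\mathcal B}h(B)$. In time $O(\mathsf{poly}(\log N)\cdot(N+N^e))$, PANDA computes relations $(U_B)_{B\in\mathcal B}$ such that every $\mathbf x\in J$ has $\mathbf x_B\in U_B$ for some $B\in\mathcal B$.*

An *instance* is an $F$-connex decomposition together with relations $T_k\subseteq[N]^{B_k}$, where $T_0$ consists of the empty tuple. Its *size* is $\sum_k|T_k|$ and its *join* is $T_0\bowtie\dots\bowtie T_m$. The next proposition is the standard way to apply Theorem 2.3, and we recall its proof from [2, 3].

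**Proposition 2.4.**

*(a) In time $O(N^{\mathsf{fhtw}_F}\log N)$ one can compute an instance of size $O(N^{\mathsf{fhtw}_F})$ whose join is $J$.*

*(b) In time $O(\mathsf{poly}(\log N)\cdot N^{\mathsf{subw}_F})$ one can compute $O(1)$ instances whose joins have union $J$.*

*Proof.* (a) Take an optimal decomposition. For $k\ge1$, let $T_k$ be the join of the relations $\pi_{K\cap B_k}R_K$ over all $K\in\mathcal E$ that meet $B_k$. Theorem 2.3(a) bounds the size and the time. Every $\mathbf x\in J$ projects into every $T_k$, and every atom is enforced in a bag containing it. So the join is $J$.

(b) Form a family $\mathcal B$ by choosing one nonempty bag from each decomposition. For every $h\in\Gamma$, some decomposition has $h\le\mathsf{subw}_F$ on all its bags, so $e\le\mathsf{subw}_F$. Run PANDA on every such family. For each nonempty bag $B$, take the union of the relations obtained for $B$, and delete the tuples that violate a positive atom contained in $B$. This gives each decomposition an instance whose join lies in $J$.

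Suppose that some $\mathbf x\in J$ is in none of these joins. Then each decomposition has a nonempty bag $B$ whose relation lacks $\mathbf x_B$. No restriction of $\mathbf x$ was deleted, so the family of these bags contradicts Theorem 2.3(b). ∎

## 3 Example

The running example of [1] is the Boolean query

$$
C\leftarrow E_1(X,Y)\wedge E_2(Y,Z)\wedge\neg R(X,Z),
$$

where $R$ has degree at most two. Let $u_1(x),u_2(x)$ be the values $z$ with $(x,z)\in R$, writing $0$ for a missing one. Set

$$
P(x,z)=(z-u_1(x))^2\,(z-u_2(x))^2=\sum_{j=0}^4c_j(x)\,z^j .
$$

This weight is zero on $R$ and positive elsewhere. Hence $C$ is true exactly when the total weight of $E_1\bowtie E_2$ is positive. That total equals

$$
\sum_{j=0}^4\ \sum_y\Big(\sum_{x:(x,y)\in E_1}c_j(x)\Big)\Big(\sum_{z:(y,z)\in E_2}z^j\Big),
$$

and it takes $O(N)$ operations on $O(\log N)$-bit integers to evaluate.

Suppose next that we want all satisfying triples. Fix $(x,y)\in E_1$ and consider the list of $E_2$-neighbors of $y$. An interval $I$ of this list has weight $\sum_jc_j(x)\sum_{z\in I}z^j$, which five arrays of prefix sums give in constant time. We find every permitted $z$ by halving intervals and discarding those of weight zero.

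## 4 Integer tensor decomposition

In general, we multiply the squared distances from $\mathbf x_S$ to the few forbidden tuples that agree with it in the bounded column.

**Lemma 4.1.** *Suppose that each negated relation $R_S$ is $d_S$-bounded, and let*

$$
r=\prod_{S\in\overline{\mathcal E}}\binom{2d_S+|S|-1}{|S|-1}.
$$

*In time $r\cdot\mathsf{poly}(q)\cdot N$ one can tabulate functions $g_{j,i}:[N]\to\mathbb Z$, with values of $\mathsf{poly}(q)\log N$ bits, such that*

$$
P(\mathbf x)=\sum_{j=1}^r\prod_{i=1}^ng_{j,i}(x_i) \tag{2}
$$

*is positive if $\mathbf x\in[N]^n$ satisfies all negated atoms, and zero otherwise.*

*Proof.* Fix $S\in\overline{\mathcal E}$, let $d=d_S$, and let $a$ be a bounded column of $R_S$. For $v\in[N]$, list the tuples of $R_S$ that have $v$ in column $a$ as $\mathbf u^1(v),\dots,\mathbf u^d(v)$, padding the list with all-zero tuples. Define

$$
P_S(\mathbf x)=\prod_{\ell=1}^d\ \sum_{i\in S}\big(x_i-u^\ell_i(x_a)\big)^2,
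\qquad
P=\prod_{S\in\overline{\mathcal E}}P_S .
$$

Then $P_S\ge0$, and $P_S(\mathbf x)=0$ exactly when $\mathbf x_S=\mathbf u^\ell(x_a)$ for some $\ell$. As $0\notin[N]$, this happens exactly when $\mathbf x_S\in R_S$. So $P$ has the required signs.

Once $x_a$ is fixed, $P_S$ is an integer polynomial of degree at most $2d$ in the other $|S|-1$ variables:

$$
P_S(\mathbf x)=\sum_{|\alpha|\le 2d}c_\alpha(x_a)\prod_{i\in S\setminus\{a\}}x_i^{\alpha_i}.
$$

This sum has $\binom{2d+|S|-1}{|S|-1}$ terms, and each is a product of one-variable functions. Multiplying out over all $S$ gives (2).

For each $v$, we obtain the coefficients $c_\alpha(v)$ by multiplying $d$ quadratics. They are at most $(|S|(N+1)^2)^d$ in absolute value. Each $g_{j,i}(v)$ is a product with at most one factor for every $S$, and this factor is such a coefficient or a power $v^{\alpha_i}\le N^{2d}$. The bounds on time and bit length follow. ∎

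## 5 How to use the decomposition

Summing out a bag preserves both the shape of (2) and nonnegativity. The shape makes sums over intervals cheap. Nonnegativity makes such a sum a test for whether the interval leads to an answer.

**Lemma 5.1.** *Given the functions $g_{j,i}$ of Lemma 4.1 and an instance $T_0,\dots,T_m$ of size $M$, one can compute*

$$
A=\{\mathbf x_F:\ \mathbf x\in T_0\bowtie\dots\bowtie T_m,\ P(\mathbf x)>0\}
$$

*in time $r\cdot\mathsf{poly}(q)\cdot\log N\cdot(M+|A|)$.*

*Proof.* Let $J_k=T_0\bowtie\dots\bowtie T_k$. For $\mathbf x\in J_k$, let $P_k(\mathbf x)$ be the sum of $P$ over all extensions of $\mathbf x$ in $J_m$, and put $A_k=\{\mathbf x\in J_k:P_k(\mathbf x)>0\}$. Since $P\ge0$, we have $A_k=\pi_{V_k}A_m$. Thus each $A_{k-1}$ is a projection of $A_k$, and $A_s=A$. In particular, $|A_k|\le|A|$ for $k\le s$.

For $k\ge1$, sort $T_k$ on the columns $B_k\cap V_{k-1}$. The rows that agree with a given $\mathbf x\in J_{k-1}$ form an interval $T_k[\mathbf x]$, possibly empty. The extensions of $\mathbf x$ in $J_k$ are the tuples $\mathbf x\cup\mathbf t$ with $\mathbf t\in T_k[\mathbf x]$. By Definition 2.2, this interval depends only on $\mathbf x_{B_{p(k)}}$.

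*Summing.* For $k=m,\dots,0$ we compute and store arrays $w^k_{j,\ell}:T_\ell\to\mathbb Z$ such that

$$
P_k(\mathbf x)=\sum_{j=1}^r\prod_{\ell=0}^kw^k_{j,\ell}(\mathbf x_{B_\ell})
\qquad\text{for all }\mathbf x\in J_k. \tag{3}
$$

For $k=m$, let $w^m_{j,\ell}(\mathbf t)$ be the product of $g_{j,i}(t_i)$ over the indices $i$ that first appear in $B_\ell$. Then (3) is just (2).

Suppose that (3) holds for some $k\ge1$. For $\mathbf x\in J_{k-1}$ and any interval $I\subseteq T_k[\mathbf x]$, distributivity gives

$$
\sum_{\mathbf t\in I}P_k(\mathbf x\cup\mathbf t)
=\sum_{j=1}^r\Big(\prod_{\ell<k}w^k_{j,\ell}(\mathbf x_{B_\ell})\Big)\Big(\sum_{\mathbf t\in I}w^k_{j,k}(\mathbf t)\Big). \tag{4}
$$

We store the prefix sums of each array $w^k_{j,k}$, so the last factor costs one subtraction.

For $I=T_k[\mathbf x]$, the left side of (4) is $P_{k-1}(\mathbf x)$, and the last factor depends only on $j$ and the row $\mathbf x_{B_{p(k)}}$ of $T_{p(k)}$. Multiply this factor into $w^k_{j,p(k)}$, row by row, and copy the other arrays with $\ell<k$. This establishes (3) for $k-1$, with one binary search per row of $T_{p(k)}$.

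*Listing.* The number $P_0$ determines $A_0$. For $k=1,\dots,s$ we obtain $A_k$ by extending each $\mathbf x\in A_{k-1}$. First find $T_k[\mathbf x]$ and the rows $\mathbf x_{B_\ell}$, $\ell<k$, by binary search. Then, starting from $I=T_k[\mathbf x]$, evaluate (4) and proceed as follows.

- If the value is zero, discard $I$.
- If it is positive and $I=\{\mathbf t\}$, add $\mathbf x\cup\mathbf t$ to $A_k$.
- Otherwise, recurse on the two halves of $I$.

All terms on the left of (4) are nonnegative. So an interval survives exactly when it contains a row $\mathbf t$ with $\mathbf x\cup\mathbf t\in A_k$, and every element of $A_k$ is found once.

*Cost.* Since $|T_k|\le N^n$, each search and each recursion has depth $O(n\log N)$. The starting interval survives because $\mathbf x\in A_{k-1}$, and every discarded interval is half of a surviving one. Hence computing $A_k$ takes $O(n\,|A_k|\log N)$ evaluations of (4). Sorting, summing and listing together use $r\cdot\mathsf{poly}(n)\cdot\log N\cdot(M+|A|)$ comparisons and arithmetic operations.

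Every weight or partial sum that we compute expands into a sum of products of at most $n$ values $g_{j,i}(v)$. It has at most $rN^{n^2}$ terms, because each $T_\ell$ is summed over at most once. As $\log r\le\mathsf{poly}(q)$, it fits in $\mathsf{poly}(q)$ words. Each operation therefore takes $\mathsf{poly}(q)$ time. ∎

**Proof of Theorem 1.1.** Compute $P$ by Lemma 4.1. An assignment $\mathbf x$ satisfies the right side of (1) exactly when $\mathbf x\in J$ and $P(\mathbf x)>0$.

For (a), apply Lemma 5.1 to the instance of Proposition 2.4(a). Here $M=O(N^{\mathsf{fhtw}_F})$, and $A$ is the output.

For (b), apply Lemma 5.1 to each of the $O(1)$ instances of Proposition 2.4(b). Their sizes are bounded by the time taken to compute them. The resulting sets $A$ have the output as their union, so each has at most $|\mathsf{output}|\le N^n$ elements. Sorting removes duplicates in time $O(|\mathsf{output}|\log N)$.

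In both cases $f=c\cdot r\cdot\mathsf{poly}(q)$, where $c$ depends only on $\mathsf{body}$ and $F$. Since $r\le\prod_S(2d_S+1)^{|S|-1}$, this is polynomial in $\max_Sd_S$ for fixed $Q$. ∎

## 6 Related Work

**Color-coding and disequalities.** Color-coding is due to Alon, Yuster and Zwick [4]. Papadimitriou and Yannakakis [16] applied it to acyclic queries with disequalities, and Bagan, Durand and Grandjean [6] treated enumeration for such queries. Koutris, Milo, Roy and Suciu [12] avoid hash families by keeping a few representative tuples at each projection of a select-project-join plan. These query evaluation results concern disequalities only. The theorem for bounded-degree relations is from [1], and we know of no other earlier proof of it in full. Recent work on listing cycles still handles disequalities by the method of [1]; see [13].

**Squared weights.** The closest precedent for our proof is the deterministic path algorithm of Brand, Dell and Husfeldt [7, Sections 3.4–3.5]. Working in an exterior algebra, it sums a squared Vandermonde determinant over all walks. When the negated atoms say that all variables are distinct, our $P$ is exactly that square. The idea of preventing cancellation by squaring is thus already in [7]. What we add is a weight for arbitrary $d$-bounded relations, and its use with free variables and with both widths.

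**Support rank.** The least rank of a matrix with a prescribed support is known as its nondeterministic rank or support rank [17, 11]. The matrices $x-y$ and $(x-y)^2$ are standard examples of constant rank whose support has unbounded Boolean rank.

**Acyclic joins.** The summing pass of Lemma 5.1 is ordinary variable elimination [18, 2]. The listing pass adapts the prefix sums and binary search used for random access to query answers [9]. In our setting the stored numbers may be negative, and only their combination (4) is nonnegative.

**Unrestricted negation.** Zhao, Fan, Ouyang and Koutris [19], who also use range sums, study negation without degree assumptions. So do Capelli, Carmeli, Irwin and Salvati [8] and Frisk and Koutris [10]. Their structural conditions and widths take the negated atoms into account. For example, the full version of the query in Section 3 has width $3/2$ in [10]. That paper also exploits degree constraints on negated atoms in its algorithm for cycles.

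## 7 Concluding remarks

To answer a query, it is enough to preserve the support of its negated part. This is why we can work over the integers even though counting paths is $\#\mathsf W[1]$-hard, an obstacle noted in [1]. Our weights vary from one assignment to another, so their sum is not a count.

The weaker hypothesis of Theorem 1.1 also covers sparse graphs of unbounded degree. A simple graph of degeneracy $d$ has a vertex order, found in linear time by repeatedly deleting a vertex of minimum degree, in which every vertex has at most $d$ later neighbors. Split its edge relation into forward pairs $E'$ and backward pairs $E''$. Both are $d$-bounded, and $\neg E\equiv\neg E'\wedge\neg E''$. Hence both bounds hold for negated edge relations of bounded degeneracy, such as those of planar graphs.

In a fixed nowhere dense class, graphs on at most $N$ vertices have degeneracy $O(N^\varepsilon)$ for every $\varepsilon>0$ [14]. Because $f$ is polynomial in $d$, both bounds hold for a fixed query with such negated edge relations, up to a factor $O(N^\varepsilon)$ for every $\varepsilon>0$. For graphs, this gives an extension that was left open in [1].

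## A Query complexity for disequalities

The main theorem of [1] leaves $f$ unspecified, but that paper also finds patterns of disequalities whose contribution to $f$ is polynomial. The same weight $P$ recovers these cases. This appendix is not needed for Theorem 1.1.

**Proposition A.1.** *Suppose that the negated atoms are the disequalities $X_i\ne X_{i'}$ along the edges of a simple graph $G$. Let $W$ be a vertex cover of $G$, and let $\delta_i$ be the degree of $i$. Then Lemmas 4.1 and 5.1 hold with $r=\prod_{i\in W}(2\delta_i+1)$.*

*Proof.* The weight $P=\prod_{\{i,i'\}\in G}(x_i-x_{i'})^2$ has degree $2\delta_i$ in $x_i$. Let $L_{i,0},\dots,L_{i,2\delta_i}$ be the Lagrange polynomials for the points $0,\dots,2\delta_i$. Interpolation in the variables of $W$ gives

$$
P(\mathbf x)=\sum_{\mathbf b\,\in\,\prod_{i\in W}\{0,\dots,2\delta_i\}}\Big(\prod_{i\in W}L_{i,b_i}(x_i)\Big)\,P(\mathbf b,\mathbf x_{[n]\setminus W}).
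$$

Every edge meets $W$, so the last factor is a product of one-variable polynomials. Multiplying each $L_{i,b}$ by $(2\delta_i)!$ clears its denominator and scales $P$ by a positive constant. All resulting function values have $\mathsf{poly}(q)\log N$ bits and take $\mathsf{poly}(q)$ time to compute. Since $\log r\le\mathsf{poly}(q)$, the proof of Lemma 5.1 applies unchanged. ∎

A star with $k$ leaves has $r=2k+1$, where [1] obtains Boolean rank $O(k^2\log N)$. A graph on $k$ vertices with a vertex cover of size $\ell$ has $r\le(2k-1)^\ell$. This includes the complete multipartite graphs with parts of sizes $k-\ell,1,\dots,1$ treated in [1]. We do not claim a smaller $f$ for every query. In particular, we do not rederive the separate $2^{O(k)}$ refinement for $k$-paths in the appendix of [1].
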